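\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Online self-supervised learning: How safe can fusion of the primary and secondary cue be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In self-supervised learning, a robot trains a secondary sensor cue on the outputs of a trusted primary cue. De Croon determined when fusion of the two cues is favorable in a Gaussian model, after learning has converged. This article treats a robot that has to fuse while it learns. The targets and the learner are arbitrary, and the primary cue only needs to be unbiased, with known variance and bounded kurtosis. Let $G$ be the total error that the best fixed fusion weight would save, in units of the primary variance. For every tolerance $\eta>0$, we give a rule that (i) never loses more than $\eta$ to the primary cue over its whole lifetime, (ii) is strictly better than the primary cue whenever $G>\eta$, and (iii) saves at least $Y-\Lambda\log(1+Y)-O(1)$, where $Y=(G-\log_2\log_2(1/\eta))_+$ and $\Lambda=2$ for Gaussian noise. Lower bounds show that $\eta=0$ is impossible, that the threshold $\log_2\log_2(1/\eta)$ is exact up to an additive constant, and that the coefficient $\Lambda$ is optimal for symmetric noise with kurtosis bound at least $3$. In de Croon's model, the rule is favorable for any accuracy of the secondary cue and converges to the Bayes error.
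\end{abstract}

\section{Introduction}

A robot that learns during operation has to act on its estimates before learning is complete. \emph{Self-Supervised Learning} (SSL) suits this situation. A trusted primary cue supplies the training targets for a secondary cue, and it remains available if learning fails. A well-known example is the car Stanley, whose laser scanner taught its camera to recognize the road \cite{thrun}. Fusing the two cues promises more accurate estimates, but it also lets the errors of the learner enter a measurement that could be trusted before.

De Croon \cite{decroon} analyzed this trade-off in a minimal model. The target and both sensor noises are independent Gaussian scalars, with variances $\sigma_t^2$, $\sigma_g^2$ (primary) and $\sigma_f^2$ (secondary). The learner is linear and has seen unlimited data. His fusion rule beats the primary cue if $\sigma_t^2\le\sigma_g^2$ or if $\sigma_f^2$ is below an explicit threshold. Otherwise it can be worse at every step, and the robot does not know which case it is in.

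Stronger guarantees are available when all data are collected first. For Gaussian noise, James--Stein shrinkage \cite{james} toward a second estimate dominates the primary cue \cite{green}. Ignatiadis and Wager \cite[Theorems 6 and 7]{iw} prove this for any cross-fitted learner. For non-Gaussian noise with four moments and bounded targets, they bound the excess error per sample by $O(n^{-1/2})$. Dominance for several other noise families is proved in \cite{fathi}. These estimators use later readings to estimate earlier targets, which a robot in operation cannot do.

Estimation from past and present readings only is studied as the sequential compound problem \cite{samuel} and as universal filtering. The closest results are those of Moon and Weissman \cite{moon} and Garber and Hazan \cite{garber}. For bounded signals and bounded noise of known variance, their total error over $n$ steps exceeds that of the best linear filter by $O(\log n)$. Such a bound still allows a loss relative to the primary cue that grows with $n$ and with the amplitude of the signal. A constant loss relative to one baseline has been obtained in online learning with observed losses \cite{evendar,sani,orabona}. In SSL, however, the true error is never observed.

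This leaves several questions. Can a learning robot be sure that fusion never does harm? If not, can the total harm be kept below any tolerance, on any trajectory? And how much of the benefit of fusion must be given up in return?

The \textbf{main contribution} of this article is an answer to these questions in a distribution-free model (Section \ref{sec:theory}). Let $\Gamma_n$ be the total squared error that a rule saves in $n$ steps, in units of $\sigma_g^2$, and let $D_n$ be the mean squared error of the learned cue. The best fixed weight saves $G_n=n\sigma_g^2/(\sigma_g^2+D_n)$. Theorem \ref{thm:main} gives one rule for which, at all $n$,
\[
\Gamma_n\ge-\eta,\qquad \Gamma_n>0\ \text{ if } G_n>\eta,\qquad \Gamma_n\ge Y_n-\Lambda\log(1+Y_n)-C,
\]
where $Y_n=(G_n-\log_2\log_2(1/\eta))_+$ and $C$ depends only on the kurtosis bound. Theorems \ref{thm:safety} and \ref{thm:weight} give the corresponding lower bounds. To our knowledge, neither such a lifetime guarantee nor its doubly logarithmic price was known for fusion or filtering. As a second contribution, the rule is applied to the model of \cite{decroon}, where it removes the condition on the secondary cue (Section \ref{sec:case}).

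Several ingredients come from earlier work. Clipping a correction to limit its risk goes back to \cite{efron}, and the trade-off for a single observation is studied in \cite{bickel}. Staking only what has already been earned is the idea of coin betting \cite{orabona}. Including the current observation in the denominator of a weight is as in \cite{james,vovk}. The lower bounds use the differential inequality of Hodges and Lehmann \cite{hodges} and the van Trees argument \cite{gill}, which was applied to online regression in \cite{gaillard}.

\section{Fusion in online self-supervised learning}\label{sec:theory}

\subsection{A distribution-free model for fusion during learning}

At step $i=1,2,\ldots$ there is an unobserved target $t_i\in\R^d$. The primary cue reads $x_i=t_i+\varepsilon_i$. A learner turns the current secondary reading and all earlier data into an estimate $y_i\in\R^d$. In the notation of \cite{decroon}, $x_i$ is $x_g$ and $y_i$ is $y_f$.

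Let $(\mathcal F_i)$ be a filtration such that $t_i$ and $y_i$ are $\mathcal F_i$-measurable and $x_i$ is $\mathcal F_{i+1}$-measurable. Write $\E_i$, $\Prob_i$ and $\mathrm{var}_i$ for conditioning on $\mathcal F_i$, and $|\cdot|$ for the Euclidean norm. We assume that
\begin{equation}\label{eq:model}
\E_i\,\varepsilon_i=0,\qquad \E_i|\varepsilon_i|^2=\sigma_g^2,\qquad \E_i|\varepsilon_i|^4\le\kappa\sigma_g^4,
\end{equation}
where the robot knows $\sigma_g>0$ and $\kappa\ge1$. Any process that satisfies Eq.~\ref{eq:model} is called an \emph{environment}. The targets may be unbounded, and they may depend on earlier estimates, as they do when the estimates are used for control. The shape of the noise distribution may change from step to step.

The robot also uses a constant $\Lambda\in[1,\kappa]$ for which
\begin{equation}\label{eq:Lambda}
\mathrm{var}_i\big((x_i-y_i)\cdot\varepsilon_i\big)\le\Lambda\,\sigma_g^2\,\E_i|x_i-y_i|^2 .
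\end{equation}
This is no extra restriction, since $\Lambda=\kappa$ is always valid, as shown below. If $\E_i[|\varepsilon_i|^2\varepsilon_i]=0$, then $\Lambda=\max(1,\kappa-1)$ is valid. Scalar Gaussian noise thus has $\kappa=3$ and $\Lambda=2$.

A \emph{fusion rule} computes $\hat t_i$ as a measurable function of $(x_j,y_j)_{j\le i}$. Its \emph{gain} over the primary cue is
\begin{equation}
\Gamma_n=\frac1{\sigma_g^2}\sum_{i=1}^n\E\big[\,|x_i-t_i|^2-|\hat t_i-t_i|^2\,\big].
\end{equation}
Fusion is useful up to step $n$ if $\Gamma_n>0$. The accuracy of the learned cue is measured by $D_n=\frac1n\sum_{i\le n}\E|y_i-t_i|^2\in[0,\infty]$, which the robot does not know.

\subsection{Proof under which conditions fusion improves on the primary cue}

We first compute the gain of the best fixed weight. We then analyze the two parts of our rule, a sequence of cautious rounds and a main phase, and finally combine them. In the derivations we choose units such that $\sigma_g=1$.

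\subsubsection{Expected squared error with a fixed weight}

Consider one step, drop its index, and put
\[
\theta=t-y,\qquad r=x-y=\theta+\varepsilon,\qquad v=\E_i|r|^2=1+|\theta|^2,\qquad \xi=r\cdot\varepsilon .
\]
Then $\E_i\xi=1$ and $\xi-1=\theta\cdot\varepsilon+(|\varepsilon|^2-1)$. The inequalities of Minkowski and Cauchy--Schwarz give
\begin{equation}\label{eq:moments}
\mathrm{var}_i(\xi)\le\big(|\theta|+\sqrt{\kappa-1}\big)^2\le\kappa v,\qquad
(\E_i|r|^4)^{1/2}\le\big(|\theta|+\kappa^{1/4}\big)^2\le(1+\sqrt\kappa)\,v .
\end{equation}
If $\E_i[|\varepsilon|^2\varepsilon]=0$, the two terms of $\xi-1$ are uncorrelated, so $\mathrm{var}_i(\xi)\le|\theta|^2+\kappa-1$. This justifies the values of $\Lambda$ given above.

We write each estimate as $\hat t=x-g$ and call $g$ the \emph{correction}. The conditional gain of the step is $\E_i[2g\cdot\varepsilon-|g|^2]$. The fixed-weight estimate $(1-w)x+wy$ has $g=wr$ and conditional gain $2w-w^2v$. Summed over $n$ steps, the gain is largest at $w^*=\sigma_g^2/(\sigma_g^2+D_n)\in[0,1]$, where it equals
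\begin{equation}\label{eq:G}
G_n=\frac{n\,\sigma_g^2}{\sigma_g^2+D_n}.
\end{equation}
If $D_n=\infty$, then $w^*=G_n=0$.

\subsubsection{Expected squared error in a cautious round}

A correction of size $\beta$ costs about $\beta^2$, while it can earn about $\beta$. A \emph{round} uses this to turn a small reserve into roughly its square root. It has parameters $M\ge64\kappa$ and $0<\beta\le1/176$, and it starts from $m=20$, $S=M$, $A=0$. Let $\Pi_S$ be the projection onto the ball of radius $\sqrt S$ around the origin. Each step proceeds as follows.
\begin{enumerate}
\item Increase $m$ by one and apply the correction $g=\beta\,(m/S)\,\Pi_S(r)$.
\item Let $I=1$ if $|r|^2\le S/4$, and $I=0$ otherwise. Add $Im/S$ to $A$, and then add $|r|^2$ to $S$.
\item End the round if $A\ge20/M$.
\end{enumerate}
We keep two accounts along each sample path. In expectation, $W$ is a lower bound on the gain of our rule, and $X$ is an upper bound on the gain of a fixed weight.

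\begin{lemma}\label{lem:round}
Fix $w\in[0,1]$. Each step $i$ of a round has $\mathcal F_{i+1}$-measurable increments $\Delta W$ and $\Delta X$ with
\begin{equation}\label{eq:accounts}
\E_i[2g\cdot\varepsilon-|g|^2]\ge\E_i\Delta W,\qquad 2w-w^2v\le\E_i\Delta X .
\end{equation}
On every sample path, their sums over the round satisfy
\begin{align*}
\textstyle\sum\Delta W&\ge-1600\beta^2/M, & \textstyle\sum\Delta X&\le4400/M &&\text{while the round has not ended,}\\
\textstyle\sum\Delta W&\ge10\beta/M, & \textstyle\sum\Delta X&\le1+4464\kappa/M &&\text{when it has ended.}
\end{align*}
\end{lemma}

We call $1600\beta^2/M$ the \emph{stake} of the round and $10\beta/M$ its \emph{return}.

\begin{proof}
Within a step, $m$ and $S$ denote the values used in the correction. Put $k=m^2/S$ and $u=|r|^2/(S+|r|^2)$.

\emph{The account $W$.} A projection onto a convex set satisfies $(p-q)\cdot(\Pi p-\Pi q)\ge|\Pi p-\Pi q|^2$. Hence
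\[
\E_i[\varepsilon\cdot\Pi_S(r)]=\E_i[\varepsilon\cdot(\Pi_S(r)-\Pi_S(\theta))]\ge\E_i|\Pi_S(r)-\Pi_S(\theta)|^2\ge\tfrac12\E_iI .
\]
For the last inequality there are two cases. If $|\theta|\le\frac34\sqrt S$, the difference of the projections equals $\varepsilon$ whenever $|\varepsilon|\le\sqrt S/4$. Its second moment is then at least $1-16\kappa/S\ge\frac12$. If $|\theta|>\frac34\sqrt S$, the difference has norm at least $\sqrt S/4\ge1$ whenever $I=1$.

Since $|\Pi_S(r)|^2=\min(|r|^2,S)\le2Su$, the first part of Eq.~\ref{eq:accounts} holds with
\[
\Delta W=\beta Im/S-2\beta^2ku .
\]
Let $K$ be the value of $m^2/S$ between steps, so that initially $K=400/M$. A step changes $K$ from $(m-1)^2/S$ to $k(1-u)$, an increase of at most $2m/S-ku$. If $I=0$, then $u>1/5$, and so $2m/S\le10ku/m\le ku/2$. In both cases the increase is at most $2Im/S-ku/2$. Summation gives
\begin{equation}\label{eq:clock}
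K+\tfrac12\textstyle\sum ku\le400/M+2A .
\end{equation}
Therefore $\sum\Delta W\ge\beta(1-8\beta)A-1600\beta^2/M$. At the end of the round $A\ge20/M$, and this is at least $(20-1760\beta)\beta/M\ge10\beta/M$.

\emph{The account $X$.} Put $\delta=64\kappa/M\le1$. Let $\Delta X=1+\delta$ if the step ends the round, and $\Delta X=2w-\frac12w^2|r|^2$ otherwise.

Whether a step is able to end the round is $\mathcal F_i$-measurable. If it is not able to, the second part of Eq.~\ref{eq:accounts} is immediate. If it is, it ends the round exactly when $I=1$. With $p=\E_iI$ and $N=\E_i[|r|^2(1-I)]\le v$, we then have
\[
2w-w^2v-\E_i\Delta X=2wp-w^2(v-N/2)-(1+\delta)p\le\frac{p^2}{v-N/2}-(1+\delta)p .
\]
It suffices to show that $v-N/2\ge1/(1+\delta)$. This is clear if $v\ge2$. If $v<2$, Eq.~\ref{eq:moments} gives $N\le4\E_i|r|^4/S\le\delta$, so $v-N/2\ge1-\delta/2\ge1/(1+\delta)$.

Finally, suppose that the first $c\ge1$ steps did not end the round, and let $R$ be their sum of $|r|^2$. The first step had $I=0$, since otherwise $A=21/M$ after it. Thus $R>M/4$ and $M+R<5R$. By Eq.~\ref{eq:clock} and $A<20/M$, these steps contribute
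\[
2wc-\tfrac12w^2R\le\frac{2c^2}{R}\le\frac{10c^2}{M+R}\le10K\le\frac{4400}M .
\]
The ending step adds $1+64\kappa/M$.
\end{proof}

\subsubsection{Expected squared error in the main phase}

The main phase uses a James--Stein weight, damped while there is little evidence that fusion pays. Put $L=10^{10}\kappa^3$. For $k\ge0$ and $s=k/L$, define
\begin{align}
\alpha(k)&=1-\frac{\Lambda/L}{1+s}-\frac{1-\Lambda/L}{(1+s)^{3/2}},\\
\psi(k)&=\int_0^k\alpha(z)\,dz=k-\Lambda\log(1+s)-2(L-\Lambda)\big(1-(1+s)^{-1/2}\big).\label{eq:psi}
\end{align}
The function $\alpha$ is increasing and concave, with $s/(1+s)\le\alpha(k)\le\min(1,3s/2)$. Hence $\psi$ is nonnegative, increasing and convex, and $\psi''$ is decreasing.

At the $m$-th step of the phase, let $S$ be $L$ plus the sum of $|r|^2$ over the earlier steps of the phase. The correction is
\begin{equation}\label{eq:main}
g=\alpha\Big(\frac{m^2}S\Big)\,\frac{m}{S+|r|^2}\;r .
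\end{equation}
Let $K_m=m^2/(S+|r|^2)$ and $K_0=0$.

\begin{lemma}\label{lem:main}
There are constants $p_m\ge0$ with $\sum_{m\ge1}p_m\le2\cdot10^{-8}/\kappa$ such that the $m$-th step of the main phase satisfies
\[
\E_i[2g\cdot\varepsilon-|g|^2]\ge\E_i[\psi(K_m)-\psi(K_{m-1})]-p_m .
\]
\end{lemma}

\begin{proof}
Write $k=m^2/S$, $s=k/L$, $\alpha=\alpha(k)$ and $u=|r|^2/(S+|r|^2)$. Put
\[
h=mu,\qquad H=(\E_ih^2)^{1/2},\qquad B=6\sqrt\kappa,\qquad k_0=42B^2\le L .
\]

\emph{First, we show that $\E_i[\xi h]\le BH$.} By Cauchy--Schwarz, $\E_i[|\varepsilon|^2h]\le\sqrt\kappa H$. If $|\theta|\le2$, also $\E_i[(\theta\cdot\varepsilon)h]\le2H$.

Now let $|\theta|>2$. We have $h=F(|r|^2)$, where $F(z)=mz/(S+z)$ is concave and increasing with $F(0)=0$. With $F_0=F(|\theta|^2)$, it follows that
\[
|h-F_0|\le F_0\,\frac{2|\theta||\varepsilon|+|\varepsilon|^2}{|\theta|^2},\qquad
h\ge F_0\min\Big(1,\frac{|r|^2}{|\theta|^2}\Big)\ge F_0\Big(1-\frac{2(\theta\cdot\varepsilon)_-}{|\theta|^2}\Big).
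\]
Since $\E_i(\theta\cdot\varepsilon)_-\le|\theta|/2$, the second inequality gives $H\ge F_0/2$. Since $\E_i|\varepsilon|^3\le\sqrt\kappa$, the first gives
\[
\E_i[(\theta\cdot\varepsilon)h]=\E_i[(\theta\cdot\varepsilon)(h-F_0)]\le F_0(2+\sqrt\kappa/2)\le(4+\sqrt\kappa)H .
\]
This proves the claim. Consequently, the quantity $Q=2\E_i[\xi h]-H^2-1$ satisfies
\begin{equation}\label{eq:Q}
Q\le2BH-H^2,\qquad Q\le\E_i\xi^2-1\le\Lambda v ,
\end{equation}
where the second bound uses $2\xi h-h^2\le\xi^2$ and Eq.~\ref{eq:Lambda}.

\emph{Second, we compare the gain with the change of $\psi$.} Eq.~\ref{eq:main} gives $g\cdot\varepsilon=\alpha(m-h)\xi/S$ and $|g|^2=\alpha^2ku(1-u)$. So the gain equals
\begin{equation}\label{eq:gain}
\frac{2\alpha}S\big(m-\E_i[\xi h]\big)-\alpha^2k\,\E_i[u(1-u)] .
\end{equation}
We have $K_{m-1}=k-(2m-1)/S$ and $K_m=k(1-u)$. By convexity, $\psi(k)-\psi(K_{m-1})\le\alpha(2m-1)/S$. Taylor's formula gives
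\[
\psi(K_m)-\psi(k)+\alpha ku=k^2u^2\int_0^1(1-z)\,\psi''(k(1-uz))\,dz\le u^2\big(k\alpha-\psi(k)\big),
\]
because $\psi''$ is decreasing, which makes the integral largest at $u=1$.

Put $b=1-\psi(k)/(k\alpha)\ge0$ and $\lambda=(1-\alpha)k$. We subtract the last two bounds from Eq.~\ref{eq:gain}, and use $ku^2=h^2/S$ and $Su(1-u)=|r|^2(1-u)^2$. The result is
\begin{equation}\label{eq:Z}
\E_i[2g\cdot\varepsilon-|g|^2]-\E_i[\psi(K_m)-\psi(K_{m-1})]\ge-\frac\alpha SZ,\qquad
Z=Q+bH^2-\lambda\,\E_i[|r|^2(1-u)^2].
\end{equation}

\emph{Third, we bound $Z$.} As $\alpha(\cdot)$ is concave and $\alpha(0)=0$, we have $b\le\frac12$. By Eq.~\ref{eq:Q}, $Z\le2BH-H^2/2$. Hence $Z\le2B^2$ always, and $Z\le0$ if $H\ge4B$.

Suppose next that $H<4B$ and $k\ge k_0$. Put $\rho=(1+s)^{-1/2}$. We use four bounds:
\begin{align*}
b&\le1-\psi(k)/k\le\log(1+s)/s\le\rho,\\
\lambda/m&\le\sqrt s/(1+s)\le\rho,\\
\lambda-\Lambda&=(L-\Lambda)s\rho^3-\Lambda\rho^2\ge\rho\Big(\frac{kL}{k+L}-2\Lambda\Big)\ge20B^2\rho,\\
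\E_i[|r|^2(1-u)^2]&\ge v-2\E_i[|r|^2h]/m\ge v(1-BH/m)\ge v(1-4B^2/m).
\end{align*}
The first two use $1-\alpha(z)\le1/(1+z/L)$, and the second also uses $m=\sqrt{kS}\ge L\sqrt s$. The third uses $kL/(k+L)\ge k_0/2$ and $2\Lambda\le B^2$. The fourth follows from Eq.~\ref{eq:moments}. Together with $Q\le\Lambda v$ and $v\ge1$, they give
\[
Z\le v\big(\Lambda-\lambda+16B^2b+4B^2\lambda/m\big)\le v\rho\,(-20+16+4)B^2=0 .
\]

Thus $Z\le0$ whenever $k\ge k_0$. If $k<k_0$, then $\alpha\le3k_0/(2L)$ and $1/S\le\min(1/L,k_0/m^2)$. In all cases, therefore,
\[
\frac\alpha SZ\le p_m:=\frac{3B^2k_0}L\min\Big(\frac1L,\frac{k_0}{m^2}\Big).
\]
Comparison with an integral gives $\sum_mp_m\le6B^2(k_0/L)^{3/2}\le2\cdot10^{-8}/\kappa$.
\end{proof}

\subsubsection{When fusion is better than the primary cue}

We can now define the complete rule. Given $\eta\in(0,\frac12]$, let $J$ be the smallest positive integer with
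\begin{equation}\label{eq:J}
2^{2^J}\ge(J+3+2L)/\eta ,
\end{equation}
and put $M_j=5000\kappa\,2^j$ and $\beta_j=2^{-2^j}/640$. The robot runs, one after the other:
\begin{enumerate}
\item an opening round with $M=2^{2^J}M_J$ and $\beta=\beta_J$;
\item rounds with parameters $(M_j,\beta_j)$ for $j=J,J-1,\ldots,1$;
\item the main phase, which never ends.
\end{enumerate}
The rule depends only on $\sigma_g$, $\kappa$, $\Lambda$ and $\eta$. It needs $O(d)$ operations per step.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,\frac12]$ and $\ell(\eta)=\log_2\log_2(1/\eta)$. There are constants $\zeta=\zeta(\kappa,\eta)\in(0,\frac12]$ and $C=C(\kappa)$ such that, in every environment and for every $n$, the rule satisfies the following.
\begin{enumerate}
\item[(a)] $\Gamma_n\ge\zeta\,(G_n-\eta)$. In particular, $\Gamma_n\ge-\eta$ always, and fusion is strictly better than the primary cue whenever
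\begin{equation}\label{eq:condition}
D_n<\Big(\frac n\eta-1\Big)\sigma_g^2 .
\end{equation}
\item[(b)] $\Gamma_n\ge Y_n-\Lambda\log(1+Y_n)-C$, where $Y_n=(G_n-\ell(\eta))_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $n$ and take $w=w^*$. In the rounds, use the increments of Lemma \ref{lem:round}. In the main phase, put $\Delta W=\psi(K_m)-\psi(K_{m-1})-p_m$ and $\Delta X=2w-w^2|r|^2$. Let $W$ and $X$ be the totals after $n$ steps.

The current stage of the rule and its state before step $i$ are $\mathcal F_i$-measurable. The corrections and the increments $\Delta W$ are bounded for fixed $n$. The increments $\Delta X$ are integrable, because $w=0$ if $D_n=\infty$. The two lemmas therefore give
\begin{equation}\label{eq:WX}
\Gamma_n\ge\E W,\qquad G_n\le\E X .
\end{equation}
Let $K$ be the current value of $K_m$, with $K=0$ if the main phase has not begun.

\emph{Each stake is covered by the previous return.} Round $j$ has stake $2^{-2^{j+1}}/(256M_j)$. For $j<J$, this is half the return of round $j+1$. For $j=J$, it is a quarter of the return of the opening round. Round $1$ returns $1/(2.56\cdot10^6\kappa)$, which exceeds $2\sum_mp_m$.

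Let $e_0$ be half the return of the opening round. Once that round has ended,
\begin{equation}\label{eq:after}
W\ge e_0+\psi(K),\qquad X\le J+3+L+K .
\end{equation}
For the second inequality, the $J+1$ rounds contribute at most $J+1+\sum4464\kappa/M\le J+3$. The main phase contributes $2wm-w^2\sum|r|^2\le K+w^2L\le K+L$.

Put $\zeta=e_0/(J+3+2L)\le\frac12$. The stake of the opening round is $320\beta_Je_0=2^{-2^J}e_0/2$. By Eq.~\ref{eq:J}, as long as the opening round has not ended,
\begin{equation}\label{eq:before}
W\ge-\zeta\eta/2,\qquad X\le\frac{4400}{2^{2^J}M_J}\le\eta/2 .
\end{equation}

\emph{Part (a).} Since $\alpha\ge\frac12$ on $[L,\infty)$, we have $K\le L+2\psi(K)$. In the case of Eq.~\ref{eq:after}, this gives $\zeta X\le e_0+2\zeta\psi(K)\le W$. In the case of Eq.~\ref{eq:before}, we have $\zeta(X-\eta)\le-\zeta\eta/2\le W$. So $W\ge\zeta(X-\eta)$ on every sample path, and Eq.~\ref{eq:WX} proves the claim. Eq.~\ref{eq:condition} is the same as $G_n>\eta$.

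\emph{Part (b).} In both cases, $W\ge\psi(K)-\eta$ and $K\ge X-J-3-L$. By Eq.~\ref{eq:WX} and Jensen's inequality,
\[
\Gamma_n\ge\psi\big((G_n-J-3-L)_+\big)-\eta .
\]
An integer $j$ satisfies Eq.~\ref{eq:J} if both $j-1\ge\ell(\eta)$ and $2^{2^{j-1}}\ge j+3+2L$. Hence $J\le\ell(\eta)+C_0$, with $C_0\ge0$ depending only on $\kappa$. The argument of $\psi$ is thus at least $(Y_n-C_0-3-L)_+$. Eq.~\ref{eq:psi} now gives (b) with $C=C_0+4+3L$.
\end{proof}

Eq.~\ref{eq:condition} takes the place of the threshold in \cite{decroon}. The squared error of the secondary cue may be almost $n/\eta$ times that of the primary cue. If it is larger still, the total harm is at most $\eta$ times the error of one primary reading.

The benchmark also inherits any guarantee of the learner. Let $y_i^*$ be another $\mathcal F_i$-measurable predictor, such as the best linear function of the secondary cue or of earlier readings, and let $G_n^*$ be its value of Eq.~\ref{eq:G}. If the expected total of the observable loss $|x_i-y_i|^2$ exceeds that of $y_i^*$ by at most $E\sigma_g^2$, with $E\ge0$, then $G_n\ge G_n^*-E$. This holds because $z\mapsto n^2/z$ is decreasing and $1$-Lipschitz on $[n,\infty)$.

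\subsection{Proof that the conditions cannot be removed}

All lower bounds hold already for $d=1$, $\sigma_g=1$ and $y_i=0$. The environments used satisfy Eq.~\ref{eq:model} for $\kappa\ge3$, and Eq.~\ref{eq:Lambda} with $\Lambda=\kappa-1$.

\subsubsection{The price of safety}

We start with a single step.

\begin{lemma}\label{lem:one}
Let $\varepsilon\sim\mathcal N(0,1)$, and let $g:\R\to\R$ satisfy $\E g(\theta+\varepsilon)^2<\infty$ for all $\theta$. Put $\gamma(\theta)=\E[2\varepsilon g(\theta+\varepsilon)-g(\theta+\varepsilon)^2]$.
\begin{enumerate}
\item[(a)] If $\gamma\ge0$ everywhere, then $g=0$ almost everywhere. In particular, $\inf_\theta\gamma(\theta)\le0$ for every $g$.
\item[(b)] If $\gamma\ge-2^{-N}$ everywhere, for an integer $N\ge1$, then $\gamma(0)\le12N2^{-N/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu(\theta)=\E g(\theta+\varepsilon)$. Then $\mu'(\theta)=\E[\varepsilon g(\theta+\varepsilon)]$. If $\gamma\ge-\omega$ everywhere, with $\omega\ge0$, then $2\mu'\ge\mu^2-\omega$.

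This forces $|\mu|\le\sqrt\omega$. Indeed, if $\mu(\theta_0)>\sqrt\omega$, then $\mu$ increases on $[\theta_0,\infty)$, and there $(1/\mu)'\le-\frac12(1-\omega/\mu(\theta_0)^2)<0$. This is impossible for a positive function. The other sign follows by considering $-\mu(-\theta)$.

For $\omega=0$ we obtain $\mu=0$, and so $\gamma(0)=-\E g(\varepsilon)^2\ge0$. This proves (a).

For (b), expand $g$ in orthonormal Hermite polynomials, with coefficients $c_k$. Then $\mu(\theta)=\sum_kc_k\theta^k/\sqrt{k!}$ and $\|g\|^2:=\E g(\varepsilon)^2=\sum_kc_k^2$. From $\|g\|^2\le1+2c_1\le1+2\|g\|$ we get $\|g\|\le3$. Let $P$ be the Taylor polynomial of $\mu$ of degree $N$. On $[-1,1]$,
\[
|P|\le2^{-N/2}+3\Big(\sum_{k>N}\frac1{k!}\Big)^{1/2}\le(1+3\sqrt2)\,2^{-N/2}\le6\cdot2^{-N/2}.
\]
Bernstein's inequality states that $|P'(0)|\le N\max_{[-1,1]}|P|$ for any polynomial of degree at most $N$. Since $\gamma(0)\le2\mu'(0)=2P'(0)$, the claim follows.
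\end{proof}

\begin{theorem}\label{thm:safety}
Let the noise be independent and standard Gaussian. Suppose that, for some horizon $T$, a rule has $\Gamma_T\ge-\eta$ for every deterministic sequence of targets.
\begin{enumerate}
\item[(a)] If $\eta=0$, then $\hat t_i=x_i$ almost surely for all $i\le T$.
\item[(b)] If $0<\eta\le\frac12$, then for the targets $t_i=0$ and every $n\le\min(T,\ell(\eta)-5)$, we have $\Gamma_n\le2^{-10}$, although $G_n=n$.
\end{enumerate}
\end{theorem}

\begin{proof}
No step gains more than $1$, so the hypothesis implies that all corrections up to step $T$ are square integrable.

Fix $t_1,\ldots,t_{n-1}$. Let $\bar g(x)$ be the average of the $n$-th correction over the earlier noise, at $x_n=x$. By Jensen's inequality, the gain of step $n$ at $t_n=\theta$ is at most the function $\gamma(\theta)$ that belongs to $\bar g$. Lemma \ref{lem:one}(a) thus gives $\inf_{t_n}\Gamma_n\le\Gamma_{n-1}$. By backward induction, $\Gamma_n\ge-\eta$ for all targets and all $n\le T$. It follows that
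\begin{equation}\label{eq:reserve}
\gamma(\theta)\ge-(\eta+\Gamma_{n-1})\quad\text{for all }\theta .
\end{equation}

For (a), we argue by induction on $n$. If $\Gamma_{n-1}=0$, then Eq.~\ref{eq:reserve} and Lemma \ref{lem:one}(a) give $\bar g=0$. The gain of step $n$ is then minus the second moment of its correction. As this gain is nonnegative, the correction vanishes.

For (b), take $t_i=0$, and put $\omega_n=\eta+\Gamma_n$ and $N_j=2^j-2j-12$. For $j\ge5$ we have $N_j\ge10$. If $j\ge5$ and $\omega_{n-1}\le2^{-N_{j+1}}$, then Eq.~\ref{eq:reserve} and Lemma \ref{lem:one}(b) give
\[
\omega_n\le16N_{j+1}2^{-N_{j+1}/2}\le2^{\,j+5-N_{j+1}/2}=2^{-N_j}.
\]
With $j_0=\lfloor\ell(\eta)\rfloor$, we start from $\omega_0=\eta\le2^{-N_{j_0}}$. Hence $\omega_n\le2^{-N_{j_0-n}}\le2^{-10}$ for $n\le\min(T,j_0-5)$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:safety} locate the same threshold. Our rule gains at least one unit as soon as $G_n\ge\ell(\eta)+C'(\kappa)$. No rule with tolerance $\eta$ can guarantee this from $G_n\ge\ell(\eta)-6$.

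\subsubsection{The price of learning the weight}

\begin{theorem}\label{thm:weight}
Let $\kappa\ge3$ and $\delta>0$. There is a constant $C(\kappa,\delta)$ such that, for every rule and every $n$, some environment has
\[
\Gamma_n\le G_n-(\kappa-1-\delta)\log n+C(\kappa,\delta).
\]
In this environment the pairs $(t_i,\varepsilon_i)$ are independent and identically distributed, and $\varepsilon_i$ is symmetric and independent of $t_i$.
\end{theorem}

\begin{proof}
Put $\nu=\kappa-3$ and $\chi=\nu/(\kappa-1)$, and let $R$ be large. For $V\in[1,1+R^{-3}]$, define
\[
q(V)=\nu R^{-4}-\chi R^{-2}(1+R^{-3}-V),\qquad a(V)=V-q(V)R^2 .
\]
Then $qR^4\in[\nu-\chi/R,\nu]$. Moreover, $a\to1$ uniformly as $R\to\infty$, and $q>0$ unless $\kappa=3$.

A \emph{triple of size $s$} consists of independent variables $Z\sim\mathcal N(0,sa)$ and $N^+,N^-\sim\mathrm{Poisson}(sq/2)$. Its \emph{value} $Z+R(N^+-N^-)$ is symmetric, with variance $sV$ and fourth cumulant $sqR^4$. Let $\varepsilon_i$ and $t_i$ be the values of independent triples of sizes $1/V$ and $1-1/V$. Then $\E\varepsilon_i^2=1$, $\E\varepsilon_i^4\le\kappa$ and $G_n=n/V$.

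The sum $T_i$ of the two triples is a triple of size $1$ with value $x_i$. Conditioning the Gaussian and Poisson parts on their sums gives $\E[\varepsilon_i\mid T_i]=x_i/V$. Hence, for any corrections $g_i$,
\begin{equation}\label{eq:short}
G_n-\Gamma_n=\sum_{i=1}^n\E(g_i-x_i/V)^2 .
\end{equation}
The density $p_V$ of $T_i$ has Fisher information
\[
\mathcal I(V)=\frac{(1-\chi)^2}{2a^2}+\frac{\chi^2}{qR^4}\;\longrightarrow\;\frac{2+\nu}{(\kappa-1)^2}=\frac1{\kappa-1}\qquad(R\to\infty),
\]
uniformly in $V$. The second term is absent if $\kappa=3$.

Now draw $V$ from a squared-cosine density $\pi$ that vanishes at both ends of its interval. Let $U_i=\partial_V\log\big(\pi(V)\prod_{j\le i}p_V(T_j)\big)$. We may assume that $\E(g_i-x_i/V)^2<\infty$. Integration by parts in $V$, with the triples held fixed, gives
\[
\E[(g_i-x_i/V)\,x_iU_i]=-\E[x_i^2/V^2]=-\E[1/V].
\]
Given $V$, the scores of the earlier triples are centered and independent of each other and of $T_i$. So $\E[x_i^2U_i^2]=(i-1)\E[V\mathcal I(V)]+C_R$, with $C_R\in(0,\infty)$ independent of $i$. By Cauchy--Schwarz,
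\[
\E(g_i-x_i/V)^2\ge\frac{(\E[1/V])^2}{(i-1)\E[V\mathcal I(V)]+C_R}.
\]
Choose $R$ such that $(\E[1/V])^2/\E[V\mathcal I(V)]\ge\kappa-1-\delta/2$, and sum over $i$. The average of Eq.~\ref{eq:short} over $V$ is then at least $(\kappa-1-\delta)\log n-C(\kappa,\delta)$, for a suitable constant. Some value of $V$ attains at least this average.
\end{proof}

Theorem \ref{thm:weight} applies to all rules, safe or not. Since $Y_n\le G_n\le n$, the coefficient $\Lambda=\kappa-1$ in Theorem \ref{thm:main}(b) is optimal for symmetric noise with $\kappa\ge3$. Safety therefore does not increase the coefficient of the logarithm.

\section{Case study: The minimal Gaussian model}\label{sec:case}

In this section we return to the model of \cite{decroon}, in order to compare the two sets of conditions directly.

\subsection{Setup}

The samples are independent, with $t_i\sim\mathcal N(0,\sigma_t^2)$. Given $t_i$, the readings $x_i\sim\mathcal N(t_i,\sigma_g^2)$ and $x_{f,i}\sim\mathcal N(t_i,\sigma_f^2)$ are independent. The robot knows $\sigma_g$, but not $\sigma_t$ or $\sigma_f$. It sets $y_i=0$ for $i\le3$. After that it uses $y_i=\hat a_ix_{f,i}$, where $\hat a_i$ is the least-squares slope of $x_j$ on $x_{f,j}$ over $j<i$. It fuses with the rule of Theorem \ref{thm:main}, for $\kappa=3$ and $\Lambda=2$.

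Put $\tau^2=\sigma_t^2\sigma_f^2/(\sigma_t^2+\sigma_f^2)$ and $V=\tau^2+\sigma_g^2$. No estimator has a smaller expected error than the posterior variance,
\[
e^*=\sigma_g^2\tau^2/V=(\sigma_t^{-2}+\sigma_g^{-2}+\sigma_f^{-2})^{-1}.
\]

\subsection{Results}

\begin{corollary}
For every $\sigma_f$, fusion is strictly better than the primary cue at all $n>2\eta(1+\sigma_t^2/\sigma_g^2)$. Moreover,
\[
\frac1n\sum_{i=1}^n\E(\hat t_i-t_i)^2\le e^*+\sigma_g^2\,\frac{3\log n+\ell(\eta)+C(\sigma_t/\sigma_g)}n .
\]
\end{corollary}

\begin{proof}
We have $x_i=ax_{f,i}+e_i$, where $a=\sigma_t^2/(\sigma_t^2+\sigma_f^2)$ and $e_i\sim\mathcal N(0,V)$ is independent of $x_{f,i}$. Since $\E[1/\chi^2_{i-1}]=1/(i-3)$, it follows that $\E(x_i-y_i)^2=V(1+1/(i-3))$ for $i\ge4$. For $i\le3$ this expectation is $\sigma_t^2+\sigma_g^2\ge V$.

Hence $\sigma_g^2+D_n\le2(\sigma_t^2+\sigma_g^2)$, and Theorem \ref{thm:main}(a) gives the first claim. We also have $n(\sigma_g^2+D_n)\le V(n+1+\log n)+3\sigma_t^2$. By $n^2/(n+z)\ge n-z$, this yields
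\[
G_n\ge n\sigma_g^2/V-1-\log n-3\sigma_t^2/\sigma_g^2 .
\]
The mean error equals $\sigma_g^2(1-\Gamma_n/n)$, so Theorem \ref{thm:main}(b) gives the second claim.
\end{proof}

Table \ref{tab} lists the four instances studied in \cite{decroon}. In the second, the earlier rule is worse than the primary cue even after unlimited training. With $\eta=0.05$, the present rule has a positive gain in all four instances for every $n\ge1$. That $e^*$ can be reached in the limit is classical in empirical Bayes estimation; see \cite{iw}. What Theorem \ref{thm:main} adds is a guarantee during learning, which persists when the model is wrong in every respect except Eqs.~\ref{eq:model} and \ref{eq:Lambda}.

\begin{table}[ht]
\caption{Limiting squared error per step. All entries are theoretical values.}\label{tab}
\centering
\begin{tabular}{|ccc|c|c|c|}
\hline
$\sigma_t^2$ & $\sigma_g^2$ & $\sigma_f^2$ & Primary cue & Rule of \cite{decroon} & Theorem \ref{thm:main} ($=e^*$)\\
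\hline
6.25 & 1 & 1 & 1.00 & 0.49 & 0.46\\
6.25 & 1 & 16 & 1.00 & 1.15 & 0.82\\
0.25 & 1 & 1 & 1.00 & 0.18 & 0.17\\
0.25 & 1 & 100 & 1.00 & 0.25 & 0.20\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We have determined when fusion is useful for a robot that is still learning, without assumptions on its trajectory or its learner. Fusion cannot be made entirely free of risk, but its lifetime harm can be kept below any tolerance $\eta$. The same rule is strictly favorable as soon as a fixed weight could save more than $\eta$. The price of this guarantee is the error of $\log_2\log_2(1/\eta)+O(1)$ primary readings, and no rule can pay less.

The analysis has limits. The guarantees concern the expected cumulative error, and they rely on an unbiased primary cue with known variance. The constant $C$ is very large and $\zeta$ is very small. They were chosen to keep the proofs short, so a practical version of the rule would need tuning. For skewed noise with $\kappa\ge3$, we have only shown that the best coefficient of the logarithm lies between $\kappa-1$ and $\kappa$. Future work could close this gap, allow the weight to depend on the scene, and test the rule on a real robot.

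\end{document}
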